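# Sharp Growth Thresholds for Entire Convex Programmes with Unattained Infima

Claude

*Autonomous unpublished manuscript*

Obuchowska's infimal trajectory is constructed for analytic convex programmes, after a projection along directions of recession. We determine how far analyticity controls this projection and the trajectory when the data are entire functions bounded by $K\exp(A\omega(\|z\|))$. If $\omega(r)=o(\sqrt r)$, every finite infimum is attained; no positive multiple of $\sqrt r$ guarantees this. For doubling weights with $\omega(r)/\sqrt r$ nondecreasing, we prove that the finite limits of such data along directions of recession are exactly the convex weighted limits of polynomials. A dichotomy follows for these weights. If $\int_1^\infty\omega(r)r^{-2}dr<\infty$, projection keeps the data entire, and the trajectory has an asymptote whenever the projected objective has bounded level sets. If the integral diverges, every convex function of the permitted real growth is such a limit, and the trajectory can accumulate on any prescribed compact convex cross-section. When the projected objective has a sharp minimum at a feasible point, the error at time $t$ is at least a constant divided by $\int_1^t\omega(r)r^{-2}dr$. This bound is attained for each integer order greater than one.

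## 1. INTRODUCTION

This paper concerns the programme

$$\text{minimize } f_0(x)\quad\text{subject to}\quad x\in\mathscr R=\{x\in R^n\mid f_i(x)\le 0,\ i=1,\dots,m\},\tag{1.1}$$

where $f=f_0,f_1,\dots,f_m$ are finite convex functions. Except in Theorem 3.1, we assume that some point satisfies all constraints strictly. We write $0^+f_i$ for the cone of recession of $f_i$ and put $\mathscr C=\bigcap_{i=0}^m0^+f_i$.

Abrams [1] treats an unattained infimum by projecting the programme along $\mathscr C$. A projection along one direction $p$ replaces each function by its *recession limit*

$$f_i^p(x)=\lim_{t\to\infty}f_i(x+tp).$$

Obuchowska [10] assumes analytic data and minimizes a logarithmic barrier function on a moving hyperplane. The minimizers form the *infimal trajectory*. To allow an arbitrary cone $\mathscr C$, she first projects along the directions of $\mathscr C$ in which the objective is constant, and then applies the analytic theory to the projected programme.

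Two questions arise. Does the projection preserve analyticity? Does the trajectory settle down at infinity, as the central path of an analytic programme converges under boundedness assumptions [9]? Real analyticity is too weak for the first: the convex function $(x_2^2+e^{-2x_1})^{1/2}$ has recession limit $|x_2|$. On the other hand, convex polynomial programmes attain their finite infima [3], and positive sums of exponentials retain their form under projection. We grade entire data by their growth and find two exact thresholds.

The first is order $1/2$, below which finite infima are always attained (Theorem 3.1). The second is the convergence of $\int_1^\infty\omega(r)r^{-2}dr$ for a regular growth majorant $\omega$. When it converges, the first question has a positive answer, and so has the second if the projected objective has bounded level sets. When it diverges, both answers are negative (Corollary 3.1 and Theorem 4.1). For instance, they are positive for $\omega(r)=r/\ln^2r$ and negative for $\omega(r)=r/\ln r$. The main step is Theorem 3.3, which identifies the recession limits of a growth class with the convex solutions of Bernstein's weighted approximation problem. Theorem 4.2 turns the same integral into a lower bound on the error.

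The complex analysis used here is classical [4, 8]. Theorem 3.1 combines the argument of Wiman's theorem with the induction used for polynomials in [3]. Recession limits of general convex functions are studied in [6]. Analytic convex functions with prescribed behaviour at infinity can be obtained by fine approximation [2], but without a bound on their complex growth. Oscillating central paths are known for smooth nonanalytic data [5, 7]. We are not aware of earlier results relating recession limits, or the infimal trajectory, to the growth of entire data.

## 2. PRELIMINARY RESULTS

The letters $K$ and $c$ denote positive constants that may change from line to line. They do not depend on $t$, on the index $k$, or on the point at which a function is evaluated.

DEFINITION 2.1. (i) A *weight* is a continuous function $\omega$ on $[0,\infty)$ such that $\omega=1$ on $[0,1]$, $\omega(r)/\sqrt r$ is nondecreasing for $r\ge1$, and $\omega(2r)\le K\omega(r)$. We put

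$$\Omega(t)=\int_1^t\frac{\omega(r)}{r^2}\,dr,\qquad \|u\|_A=\sup_{y\text{ real}}|u(y)|e^{-A\omega(\|y\|)}.$$

(ii) $\mathscr E_\omega$ is the class of convex functions, of any number of real variables, that have an entire extension with $|f(z)|\le Ke^{A\omega(\|z\|)}$ for some $K,A$.

(iii) $\mathscr K$ is the class of convex functions that have an entire extension with $|f(z)|\le Ke^{\sigma\|z\|}$ for some $K,\sigma$, and satisfy

$$\int_1^\infty r^{-2}\ln^+\max\{|f(x)|:x\text{ real},\ \|x\|\le r\}\,dr<\infty .$$

Weights are nondecreasing and satisfy $\omega(r)\ge\sqrt r$. Examples are given, for large $r$, by $r^\rho$ with $\rho\ge1/2$ and by $r/\ln^\beta r$. The class $\mathscr E_\omega$ is preserved by real affine substitutions. If $\Omega(\infty)<\infty$, then $\omega(r)/r\le\int_r^\infty\omega(s)s^{-2}ds\to0$, and so $\mathscr E_\omega\subset\mathscr K$.

We use three facts about functions of one complex variable; see [4, Chaps. 1 and 6] and [8, Chap. III].

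(F1) An entire function $u$ that is bounded on $R$ and satisfies $\liminf_{r\to\infty}r^{-1}\ln^+\max_{|\zeta|=r}|u(\zeta)|=0$ is constant.

(F2) If $u$ is entire and $|u(\zeta)|\le Ke^{\tau|\zeta|}$, then

$$\ln|u(i)|\le\tau+\frac1\pi\int_R\frac{\ln^+|u(s)|}{1+s^2}\,ds .$$

(F3) If $u$ is holomorphic and bounded on $\operatorname{Im}\zeta\ge1$ and $\int_R\ln|u(s+i)|(1+s^2)^{-1}ds=-\infty$, then $u\equiv0$.

LEMMA 2.1. *Let $f$ be finite and convex and $p\in0^+f$. Either $f^p\equiv-\infty$, or $f^p$ is finite and convex. In the second case $f(\cdot+tp)\to f^p$ locally uniformly, and*

$$-K(1+\|x\|)\le f^p(x)\le f(x+tp)\le f(x),\qquad t\ge0.\tag{2.1}$$

*Proof.* A decreasing limit of convex functions is convex. If $f^p(y)=-\infty$, then $f^p(x)=-\infty$ for every $x$, since $x$ is the midpoint of $y$ and $2x-y$. A finite convex function is continuous and has an affine minorant. This gives (2.1), and Dini's theorem gives the convergence. ∎

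For $p\in\mathscr C\setminus\{0\}$, the *reduced programme* is to minimize $f_0^p$ subject to $f_i^p\le0$, on a hyperplane transversal to $p$. Constraints with limit $-\infty$ are omitted. The projection of $\mathscr R$ along $p$ contains the strictly feasible points of the reduced programme and is contained in its feasible set. The former are dense in the latter. Hence the reduced feasible set is the closure of the projection of $\mathscr R$, and the two programmes have the same infimum.

The next lemma is a form of the classical solution of Bernstein's problem [8, Chap. VI]. We include the standard argument, because we need it in several variables.

LEMMA 2.2. *Let $\Omega(\infty)=\infty$, and let $g$ be continuous on $R^N$ with $\|g\|_A<\infty$, $A\ge0$. Then $g$ is a limit of polynomials in the norm $\|\cdot\|_{A+2}$.*

*Proof.* By the Hahn–Banach and Riesz theorems, it suffices to show that a real measure $\mu$ vanishes if it annihilates all polynomials and $\int e^{2\omega(\|y\|)}d|\mu|<\infty$. Let $\nu$ be the image of $\mu$ under $y\mapsto\langle v,y\rangle$, where $\|v\|=1$. For every integer $k\ge0$,

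$$\Phi(\zeta):=\int\frac{d\nu(s)}{s-\zeta}=\int\Big(\frac s\zeta\Big)^k\frac{d\nu(s)}{s-\zeta}.$$

Suppose that $\operatorname{Im}\zeta\ge1$ and $r=|\zeta|/e\ge1$, and take $k=\lfloor\omega(r)\rfloor$. For $|s|\ge r$ we have

$$k\ln(|s|/r)\le2\omega(r)\sqrt{|s|/r}\le2\omega(|s|).$$

Thus $(|s|/r)^k\le e^{2\omega(|s|)}$ for all $s$, and $|\Phi(\zeta)|\le Ke^{-\omega(|\zeta|/e)}$. By (F3), $\Phi$ vanishes in the upper half-plane, so $\nu=0$. Since $v$ was arbitrary, the Fourier transform of $\mu$ vanishes. ∎

We next construct two auxiliary functions.

LEMMA 2.3. (i) *There is an entire function $\theta$, positive, decreasing and strictly convex on $R$, such that $\theta(0)=1$ and, for $j=0,1,2$,*

$$|\theta^{(j)}(z)|\le Ke^{11\sqrt{|z|}}\quad(z\text{ complex}),\qquad|\theta^{(j)}(s)|\le K(1+s)^{-3}\quad(s\ge0).$$

(ii) *For every weight $\omega$, $B>0$ and $N\ge1$, there is a positive $\Psi\in\mathscr E_\omega$ on $R\times R^N$ such that $\Psi(s,y)$ decreases to $0$ as $s\to\infty$, and*

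$$\nabla^2\Psi(s,y)\succeq e^{B\omega(\|(s,y)\|)}I,\qquad-\partial_s\Psi(s,y)\ge e^{B\omega(\|(s,y)\|)}\qquad\text{for }s\le1.\tag{2.2}$$

*Proof.* (i) The entire function $S(z)=\sin\sqrt z/\sqrt z$ satisfies

$$|S(z)|\le S(-|z|)=\sinh\sqrt{|z|}\big/\sqrt{|z|}\le e^{\sqrt{|z|}},$$

and $|S(s)|\le\min\{1,s^{-1/2}\}$ for $s>0$. Take $\theta(s)=c\int_s^\infty(u-s)S(u)^{10}du$, with $c$ chosen so that $\theta(0)=1$. The bounds follow by integrating $\theta''=cS^{10}$.

(ii) Define $r_k\ge1$ by $\omega(r_k)=k$, and put

$$U(z)=\sum_{k\ge1}2^{-k}S(z/r_k)^{2k}.$$

Let $|z|\le r$, where $r\ge1$. If $r_k\le r$, then $k\sqrt{r/r_k}\le\omega(r)$, so the $k$th term has modulus at most $2^{-k}e^{2\omega(r)}$. If $r_k>r$, its modulus is at most $0.7^k$, because $\sinh^21<1.4$. Hence $U$ is entire and $|U(z)|\le Ke^{2\omega(\|z\|)}$.

On $[0,\infty)$ we have $0\le U\le1$, and on $(-\infty,0]$ we have $U\ge1$. For $r\ge9$, the term with $k=\lfloor\omega(r/9)\rfloor$ shows that $U(-r)\ge(9/2)^k$, since $S(-9)>3$. Therefore $U(-r)\ge e^{\omega(r/9)-1}$ for all $r\ge0$.

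By the doubling condition, for a large integer $l$ the function $\varrho=e^lS^{10}U^l$ satisfies $\varrho(-r)\ge e^{B\omega(r)}$ for $r\ge0$. It is nonnegative on $R$ and is $O(s^{-5})$ as $s\to+\infty$. Thus

$$\phi(s)=\int_s^\infty(u-s)\varrho(u)\,du$$

belongs to $\mathscr E_\omega$ and decreases to $0$. Moreover, $\phi''(s)$ and $-\phi'(s)$ are both at least $e^{B\omega(r)}$ whenever $s\le-1-r$ and $r\ge0$. Define

$$\Psi(s,y)=\sum_{a\in\{1,2\}\times\{\pm1,\pm2\}^N}\phi\big(\langle a,(s,y)\rangle-4\big).$$

Given $s\le1$ and $y$, fix the signs of $a_1,\dots,a_N$ so that $a_iy_i\le0$. For the $2^{N+1}$ vectors $a$ with these signs, the argument of $\phi$ is at most $-1-\|(s,y)\|$. These vectors also satisfy $\sum aa^T\succeq2^{N-1}I\succeq I$. This proves (2.2). ∎

## 3. RECESSION LIMITS

We begin with the first threshold. For an entire $f$, let $M_f(r)=\max_{\|z\|\le r}|f(z)|$.

THEOREM 3.1. (i) *Suppose that each $f_i$, $0\le i\le m$, is convex and entire, with*

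$$\liminf_{r\to\infty}r^{-1/2}\ln^+M_{f_i}(r)=0 .$$

*Then each $f_i$ is affine along its directions of recession, and* (1.1) *attains its infimum whenever the infimum is finite.*

(ii) *For every $\delta>0$ there is a convex entire function with $M_f(r)\le Ke^{\delta\sqrt r}$ whose infimum is finite and unattained.*

*Proof.* (i) Let $p\in0^+f_i$ and $u(\zeta)=f_i(x+\zeta p)$. Since $u$ is convex and nonincreasing on $R$, we have $|u(t)|\le K(1+t)$ for $t\ge0$. The entire function

$$\zeta^{-4}\big(u(\zeta^2)-u(0)-u'(0)\zeta^2\big)$$

tends to $0$ along the real axis, and (F1) shows that it vanishes. Thus $u$ is affine. Its slope does not depend on $x$ [11, Theorem 8.5].

We claim that a finite family of such functions has a common nonpositive point if the infimum of its maximum is nonpositive. We use induction on the size of the family, the empty family being trivial. If all slopes vanish along every common direction of recession, the maximum attains its infimum [11, Theorem 27.1(b)]. Otherwise some slope is negative along a common direction $p$. The functions with slope zero then have a common nonpositive point $x$ by induction, and $x+tp$ serves the whole family for large $t$. Apply the claim to $f_0-\inf_{\mathscr R}f_0,f_1,\dots,f_m$.

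(ii) Take $\theta(\delta^2x_1/121)+x_2^2+\dots+x_n^2$. ∎

THEOREM 3.2. *Let $f\in\mathscr K$ and $p\in0^+f$, and suppose that $f^p$ is finite. Then $f^p\in\mathscr K$, and $f(z+tp)\to f^p(z)$ locally uniformly in the complex variable $z$.*

*Proof.* By (2.1), there is a nondecreasing function $\mu\ge0$ with $\int_1^\infty\mu(r)r^{-2}dr<\infty$ such that

$$\ln|f(x+tp)|\le\mu(\|x\|)\qquad(x\text{ real},\ t\ge0).\tag{3.1}$$

Let $z=x+iy$ and $r=\max\{1,\|z\|\}$. Applying (F2) to $u(\zeta)=f(x+tp+\zeta y)$ gives

$$\ln|f(z+tp)|\le\sigma r+\frac1\pi\int_R\frac{\mu(r(1+|s|))}{1+s^2}\,ds\le\sigma r+\frac{4r}\pi\int_r^\infty\frac{\mu(s)}{s^2}\,ds\le Kr .$$

The bound does not depend on $t$, so the functions $f(\cdot+tp)$ form a normal family. All its limit functions as $t\to\infty$ agree with $f^p$ on $R^n$, and hence coincide. The limit is of exponential type and inherits (3.1). ∎

The following theorem is the main result.

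THEOREM 3.3. *Let $\omega$ be a weight and $g$ a finite convex function on $R^N$. The following conditions are equivalent.*

(i) *There is $f\in\mathscr E_\omega$ on $R\times R^N$ with $\lim_{t\to\infty}f(t,y)=g(y)$ for all $y$.*

(ii) *For some $A>0$ there are polynomials $P_j$ with $\|P_j-g\|_A\to0$.*

*When they hold, $f$ can be chosen with $\nabla^2f\succ0$ and $\partial_tf<0$ everywhere. If $\Omega(\infty)=\infty$, they hold if and only if $\|g\|_A<\infty$ for some $A$.*

*Proof.* The last assertion follows from the equivalence and Lemma 2.2.

(i) ⇒ (ii). A convex function of $t$ with a finite limit at $+\infty$ is nonincreasing, so Lemma 2.1 applies. The functions $f(t,\cdot)$, $t\ge0$, are bounded in some norm $\|\cdot\|_A$ and converge locally uniformly. They therefore converge to $g$ in $\|\cdot\|_{A+1}$.

For fixed $t$, let $u_j$ be the homogeneous term of degree $j$ in the Taylor series of $f(t,\cdot)$. Cauchy's inequality gives

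$$|u_j(y)|\le2^{-j}\max_{|\zeta|=2}|f(t,\zeta y)|\le2^{-j}K_te^{A'\omega(\|y\|)}.$$

Here $A'$ does not depend on $t$, because $\omega(2r+t)\le\omega(4r)+\omega(2t)$. Thus the Taylor series converges in $\|\cdot\|_{A'}$, and (ii) follows.

(ii) ⇒ (i). We divide the construction into four steps.

*Step 1. Nearly convex polynomials.* Choose $B\ge13$ with $A\omega(r+1)\le(B-1)\omega(r)$ for all $r$, and put $E(y)=e^{B\omega(\|y\|)}$. Let $\eta_\delta$ be a smooth probability density supported in the ball of radius $\delta\le1$.

The functions $g*\eta_\delta$ are convex and bounded in $\|\cdot\|_{B-1}$. They converge to $g$ locally uniformly as $\delta\to0$, and hence in $\|\cdot\|_B$. For fixed $\delta$, the polynomials $P_j*\eta_\delta$ converge to $g*\eta_\delta$ in $\|\cdot\|_B$, together with their first and second derivatives. We can therefore choose polynomials $Q_k$, $k\ge1$, with

$$|Q_k-g|\le2^{-k}E,\qquad\nabla^2Q_k\succeq-2^{-k}EI.\tag{3.2}$$

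Put $\Delta_k=Q_{k+1}-Q_k$, so that $|\Delta_k|\le2^{1-k}E$. Choose a nondecreasing sequence $L_k\ge1$ such that $\Delta_k$ and its partial derivatives of order at most two are bounded by $L_ke^{\sqrt{\|z\|}}$ for all complex $z$. Set

$$T_k=2^kL_k,\qquad\epsilon_k=T_k^{-2}.$$

*Step 2. Definition and growth of $f$.* Take $\theta$ and $\Psi$ from Lemma 2.3, with the above $B$. For $u=\theta$ and $u=\Psi$ define

$$u_k(t,y)=\epsilon_k\int_1^\infty u\Big(\frac t{T_k\lambda},y\Big)\frac{d\lambda}{\lambda^{1+\epsilon_k}}=\int_0^1u\Big(\frac{t\,w^{1/\epsilon_k}}{T_k},y\Big)dw,\tag{3.3}$$

where $\theta$ and $\theta_k$ do not depend on $y$. Each $\Psi_k$ is convex, is decreasing in $t$, and obeys the same complex growth bound as $\Psi$. The second form in (3.3) shows that

$$0<\theta_1(t)\le\theta_2(t)\le\dots\le1\qquad(t\ge0).\tag{3.4}$$

With a constant $K_1$ to be chosen, put

$$H=Q_1+\sum_{k\ge1}(1-\theta_k)\Delta_k,\qquad f=H+K_1\Big(\Psi+\sum_{k\ge1}2^{-k}\Psi_k\Big).$$

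For complex $t$, Lemma 2.3(i) gives

$$|1-\theta_k(t)|+|\theta_k'(t)|+|\theta_k''(t)|\le KT_k^{-1}e^{12\sqrt{|t|}}.$$

Since $L_k/T_k=2^{-k}$, the series for $H$ converges locally uniformly in the complex domain. Moreover, $H$ and its derivatives of order at most two are bounded by

$$Ke^{13\sqrt{\|z\|}}\le Ke^{B\omega(\|z\|)}.\tag{3.5}$$

Thus $f$ is entire and has the growth required in $\mathscr E_\omega$.

As $t\to+\infty$, both $\theta_k(t)$ and $\Psi_k(t,y)$ tend to $0$. For $t\ge0$ they are bounded by $1$ and $\Psi(0,y)$, respectively. Dominated convergence gives $f(t,y)\to Q_1(y)+\sum_k\Delta_k(y)=g(y)$.

*Step 3. The region $t\le0$.* By (2.2) and (3.5), we have $\nabla^2f\succ0$ and $\partial_tf<0$ in this region when $K_1$ is large.

*Step 4. The region $t\ge0$.* Put

$$\ell_k=\max\{T_k,t\},\qquad\Lambda_k=\ell_k/T_k,\qquad a_k=\Lambda_k^{-\epsilon_k}.$$

From (3.3) and Lemma 2.3(i),

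$$|\theta_k^{(j)}(t)|\le K\epsilon_kT_k^{-j}\int_1^\infty\lambda^{-1-j-\epsilon_k}\min\{1,(\lambda/\Lambda_k)^3\}\,d\lambda .$$

Splitting the integral at $\Lambda_k$ and using $\epsilon_k\le1/4$, we obtain

$$\theta_k\le Ka_k,\qquad|\theta_k^{(j)}|\le K\epsilon_ka_k\ell_k^{-j}\quad(j=1,2).\tag{3.6}$$

Fix a direction $(\tau,v)$, write $D^2$ for the second derivative in that direction, and put

$$q_k=\epsilon_k\tau^2\ell_k^{-2}+\|v\|^2 .$$

For $\lambda\ge\Lambda_k$, the first argument of $\Psi$ in (3.3) is at most $1$, so (2.2) applies. The remaining values of $\lambda$ contribute with the favourable sign. Hence

$$D^2\Psi_k\ge\tfrac13Ea_kq_k,\qquad-\partial_t\Psi_k\ge\tfrac13Ea_k\epsilon_k\ell_k^{-1}.\tag{3.7}$$

We now estimate $H$. With $\theta_0=0$, its $M$th partial sum equals

$$\sum_{k=1}^M(\theta_k-\theta_{k-1})Q_k+(1-\theta_M)Q_{M+1}.$$

By (3.4) this is a convex combination. Using (3.2) and (3.6), and letting $M\to\infty$, we get

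$$\nabla_y^2H\succeq-KE\sum_k2^{-k}a_kI.$$

The bound $|\Delta_k|\le2^{1-k}E$ and (3.6) give

$$|\partial_t^jH|\le KE\sum_k2^{-k}a_k\epsilon_k\ell_k^{-j}\qquad(j=1,2).\tag{3.8}$$

For the mixed derivative we use $\|\nabla\Delta_k\|\le KL_kE$ and $\sqrt{\epsilon_k}L_k=2^{-k}$:

$$2|\tau\langle\nabla_y\partial_tH,v\rangle|\le2KE\sum_k2^{-k}a_k\frac{\sqrt{\epsilon_k}\,|\tau|}{\ell_k}\|v\|\le KE\sum_k2^{-k}a_kq_k .$$

Altogether, $D^2H\ge-KE\sum_k2^{-k}a_kq_k$, where $K$ does not depend on $K_1$. Comparing this inequality and (3.8) with (3.7), we see that $\nabla^2f\succ0$ and $\partial_tf<0$ for large $K_1$. ∎

COROLLARY 3.1. (i) *If the data of* (1.1) *belong to $\mathscr K$, so do the data after any number of reductions, as long as the objective remains finite. This applies to data in $\mathscr E_\omega$ when $\Omega(\infty)<\infty$.*

(ii) *Let $\Omega(\infty)=\infty$. Every strictly feasible convex programme in $R^N$ whose data have finite norm $\|\cdot\|_A$ is the reduction of a programme in $R^{N+1}$ with data in $\mathscr E_\omega$. Every nonempty open convex set $W\subset R^N$ is the projection, along a direction of recession, of a region $\{f_1\le0\}$ with $f_1\in\mathscr E_\omega$.*

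*Proof.* Part (i) follows from Theorem 3.2, since restriction to a linear subspace preserves $\mathscr K$.

For (ii), apply Theorem 3.3 to each function of the programme. For the last statement, let $g$ be the signed distance to the boundary of $W$, negative on $W$, or let $g=-1$ if $W=R^N$. This function is convex and Lipschitz. The corresponding $f_1$ decreases strictly to $g$, so the projection of $\{f_1\le0\}$ is $\{g<0\}=W$. ∎

*Remark 1.* Part (i) justifies the preliminary projection in [10, Section 2] for data in $\mathscr K$. Part (ii) shows that this projection can leave the analytic class for every weight with $\Omega(\infty)=\infty$. Indeed, take an objective independent of the eliminated variable, and a bounded planar $W$ with infinitely many corners. The closure of $W$ is not semianalytic, so no finite system of analytic inequalities describes it.

## 4. INFIMAL TRAJECTORY

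We recall the construction of [10]. Let $n\ge2$, let all $f_i$ be analytic, and let $x_0$ be strictly feasible. Let $p\in\mathscr C$ be an *asymptotic direction* of $f$, meaning that $f$ has a finite unattained infimum on every half-line with direction $p$. Then $\langle\nabla f(x_0),p\rangle<0$. Let the rows of $Y$ be an orthonormal basis of $\nabla f(x_0)^\perp$, and put

$$G_i(t,\xi)=f_i(x_0+tp+Y^T\xi),\qquad\mathscr L(t,\xi)=G_0(t,\xi)-\frac1t\sum_{i=1}^m\ln(-G_i(t,\xi)).$$

The infimal trajectory is

$$C(t)=x_0+tp+Y^Th(t),\qquad h(t)=\operatorname{argmin}_\xi\mathscr L(t,\xi),\qquad t>0.$$

The functions $g_i(\xi)=\lim_{t\to\infty}G_i(t,\xi)$ are the data of the reduced programme. Throughout this section we assume that

$$g_0\text{ has bounded level sets.}\tag{4.1}$$

This condition does not depend on $x_0$. It implies that $\mathscr C$ is the ray generated by $p$, so no preliminary projection is needed.

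LEMMA 4.1. *The point $h(t)$ exists and is unique for $t>0$, and it is bounded for $t\ge1$. Every cluster point of $h(t)$ as $t\to\infty$ solves the reduced programme.*

*Proof.* Each $G_i$ has an affine minorant. Hence, on the domain of $\mathscr L(t,\cdot)$,

$$\mathscr L(t,\xi)\ge g_0(\xi)-\frac mt\ln\big(K(1+t)(1+\|\xi\|)\big).\tag{4.2}$$

By (4.1), $g_0(\xi)\ge c\|\xi\|-K$. Thus $\mathscr L(t,\cdot)$ tends to $+\infty$ at infinity and at the boundary of its domain, which contains $0$. A minimizer therefore exists.

An analytic convex function with bounded level sets is strictly convex, since it cannot be affine on a whole line. Applied to $G_0(t,\cdot)$, this gives uniqueness. For $t\ge1$ we have $\mathscr L(t,0)\le K$, so (4.2) bounds $h(t)$.

Let $h(t_j)\to\xi^*$ with $t_j\to\infty$. Since $g_i\le G_i$, the point $\xi^*$ is feasible for the reduced programme. If $\xi$ is strictly feasible for it, (4.2) gives

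$$g_0(\xi^*)\le\limsup_j\mathscr L(t_j,h(t_j))\le\limsup_j\mathscr L(t_j,\xi)\le g_0(\xi).$$

Such points $\xi$ are dense in the reduced feasible set. ∎

THEOREM 4.1. (i) *If* (4.1) *holds and $f\in\mathscr K$, then there is $x^*$ with*

$$C(t)-(x^*+tp)\to0 .$$

*The line $x^*+Rp$ does not depend on $x_0$. In particular, this holds for $f\in\mathscr E_\omega$ when $\Omega(\infty)<\infty$.*

(ii) *Let $\Omega(\infty)=\infty$, and let $Z\subset R^{n-1}$ be nonempty, compact and convex. Write $x=(x_1,x')$. There is $f\in\mathscr E_\omega$ with $\nabla^2f\succ0$ such that the programme*

$$\text{minimize }f(x)\quad\text{subject to}\quad-x_1\le0$$

*has the asymptotic direction $p=e_1$ and satisfies* (4.1), *and, for every strictly feasible $x_0$, the set of cluster points of the $x'$-component of $C(t)$ as $t\to\infty$ is exactly $Z$.*

*Proof.* (i) By Theorem 3.2, $g_0$ is analytic, and by (4.1) it is strictly convex. The reduced programme therefore has one solution, and $h(t)$ converges to it by Lemma 4.1. As a point of $R^n/Rp$, this solution does not depend on $x_0$.

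(ii) Let $g(x')=\operatorname{dist}(x',Z)$. Theorem 3.3 gives $\tilde f\in\mathscr E_\omega$ with positive definite Hessian that decreases strictly to $g$ as $x_1\to\infty$. Choose $b_k\in Z$ such that every point of $Z$ is a cluster point of the sequence. Put

$$\Xi(s,y)=\sum_{i=1}^{n-1}\big[\theta(s+y_i)+\theta(s-y_i)\big].$$

The function $\Xi(1,\cdot)$ is even and strictly convex, so

$$\gamma_k=\min_{\|y\|=1/k}\Xi(1,y)-\Xi(1,0)>0.$$

Let $D=\{g\le1\}$, and let $\Xi^*$ be the maximum of $\Xi(0,\cdot)$ on $D-Z$. Choose $0<c_k\le2^{-k}$ with

$$\Xi^*\sum_{j>k}c_j\le c_k\gamma_k/4 .$$

Next choose successively $t_k\ge\max\{k,(c_k\gamma_k)^{-2}\}$ so large that

$$\tilde f(x)-g(x')+\sum_{j<k}c_j\Xi(x_1/t_j,x'-b_j)\le c_k\gamma_k/4\qquad(x_1\ge t_k/2,\ x'\in D).$$

This is possible because the left side tends to $0$ uniformly on $D$ as $x_1\to\infty$. Define

$$f(x)=\tilde f(x)+\sum_{k\ge1}c_k\Xi(x_1/t_k,x'-b_k).$$

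Then $f\in\mathscr E_\omega$, $\nabla^2f\succ0$, and $f$ decreases strictly to $g$. By Lemma 4.1, all the cluster points in question lie in $Z$.

Fix $x_0$. The hyperplane on which $\mathscr L(t,\cdot)$ is minimized has the form $x_1=t+l(x')$, with $l$ affine and independent of $t$. We use $x'$ as a coordinate on it. For $t=t_k$ and $x'\in D$ we have $x_1=t_k+O(1)$. The barrier term and the error made in replacing $x_1/t_k$ by $1$ are thus $O(t_k^{-1}\ln t_k)=o(c_k\gamma_k)$. Consequently, for large $k$,

$$-\tfrac18c_k\gamma_k\le\mathscr L-g(x')-c_k\Xi(1,x'-b_k)\le\tfrac58c_k\gamma_k\qquad(x'\in D).$$

Since $g(b_k)=0$ and $g\ge0$, the value of $\mathscr L$ at $b_k$ is smaller than all its values on the sphere $\|x'-b_k\|=1/k$. By convexity, the minimizer lies inside that sphere. Every point of $Z$ is therefore a cluster point. ∎

The programme in (ii) also satisfies the second order condition of [10], so its trajectory is analytic.

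The last theorem bounds the speed at which a sharp minimum of the reduced programme can be approached. It applies to all points of the moving hyperplane, and in particular to $C(t)$.

THEOREM 4.2. *Let $f\in\mathscr E_\omega$. Suppose that $\xi^*$ is feasible for the reduced programme and that*

$$g_0(\xi)\ge g_0(\xi^*)+\kappa\|\xi-\xi^*\|$$

*for all $\xi$, where $\kappa>0$. Then there is $c>0$ such that*

$$G_0(t,\xi)-\inf_{\mathscr R}f\ge\frac c{\Omega(t)}\qquad(t\ge2,\ \xi\in R^{n-1}).\tag{4.3}$$

*Proof.* Put $g_*=g_0(\xi^*)=\inf_{\mathscr R}f$. Fix a unit vector $v$, and let $u(\zeta)=G_0(t,\xi^*+\zeta v)$. For real $s$, convexity gives

$$|u'(s)|\le|u(s-1)|+|u(s)|+|u(s+1)|.$$

Hence $\ln|u'(s)|\le K\omega(|s|)$ by (2.1), uniformly in $t$. Cauchy's inequality gives $\ln|u'(\zeta)|\le K\omega(t)$ for $|\zeta|\le2t$.

We apply the maximum principle to $\ln|u'|$ in the upper and lower half-discs of radius $2t$. At a point with $|\zeta|\le1$, the harmonic measure of the semicircle is at most $K|\operatorname{Im}\zeta|/t$. On the diameter, harmonic measure is dominated by the Poisson kernel of the half-plane, which is at most $K|\operatorname{Im}\zeta|s^{-2}$ for $|s|\ge2$. Therefore

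$$\ln|u'(\zeta)|\le K+K|\operatorname{Im}\zeta|\Big(\Omega(2t)+\frac{\omega(t)}t\Big)\le K+K|\operatorname{Im}\zeta|\,\Omega(t).$$

The last step uses the doubling condition and $\Omega(t)\ge\omega(t/2)/t$.

Since $\Omega(t)\ge1/2$, it follows that $|u'|\le K$ on the disc of radius $1/(2\Omega(t))$. Hence $u''(s)\le K\Omega(t)$ for $|s|\le1/(4\Omega(t))$. For positive $s$ in this range,

$$2\kappa s\le u(s)+u(-s)-2g_*\le2(u(0)-g_*)+K\Omega(t)s^2 .$$

Taking $s$ to be a small fixed multiple of $1/\Omega(t)$ proves (4.3) at $\xi=\xi^*$.

By (2.1) and convexity, the functions $G_0(t,\cdot)$ have a common Lipschitz constant $L$ on the unit ball about $\xi^*$. For $d=\|\xi-\xi^*\|\le1$ we obtain

$$G_0(t,\xi)-g_*\ge\max\Big\{\kappa d,\ \frac c{\Omega(t)}-Ld\Big\}\ge\frac{\kappa c}{(\kappa+L)\,\Omega(t)}.$$

For $d\ge1$ the left side is at least $\kappa\ge\kappa/(2\Omega(t))$. ∎

## 5. EXAMPLE AND CONCLUDING REMARKS

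For an objective of exponential type, the bound (4.3) is $c/\ln t$. For $\omega(r)=r^\rho$ with $\rho>1$, it is of order $t^{1-\rho}$. The following example attains it when $\rho=j+1$ and $j\ge1$ is an integer.

Let $\eta(s)$ be the probability density proportional to $(\sin s/s)^4$, and let $\beta=\int|s|\eta(s)\,ds$. On $R^2$ define

$$J(t,y)=2t^jy^2\int_0^1(1-s)\,\eta(st^jy)\,ds,\qquad b(t)=\int_0^1\lambda^{j-1}e^{-\lambda t}d\lambda,$$

$$f(t,y)=J(t,y)+K_1\big[b(t)+(e^{-t}+e^{-2t})\cosh y\big].$$

This function is entire and is bounded by $K\exp(K\|z\|^{j+1})$. For $t>0$, comparison of the second derivatives in $y$, and of the values and slopes at $y=0$, gives

$$J(t,y)+\beta t^{-j}=\int_R|y-st^{-j}|\,\eta(s)\,ds .$$

The integral is jointly convex in $(t^{-j},y)$ and, since $\eta$ is even, nondecreasing in $t^{-j}$. It is therefore convex in $(t,y)$, and it decreases to $|y|$ as $t\to\infty$.

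For $t\ge1$ we have $-b'\ge ct^{-j-1}$ and $b''\ge ct^{-j-2}$. Thus $K_1b-\beta t^{-j}$ is convex and decreasing there when $K_1$ is large. For $t\le1$, the first and second derivatives of $J$ grow at most polynomially. There the function $(e^{-t}+e^{-2t})\cosh y$ has Hessian at least $ce^{|t|+|y|}I$ and $t$-derivative at most $-ce^{|t|+|y|}$. Hence, for large $K_1$, the function $f$ is convex and decreases strictly to $|y|$.

Impose the constraint that the first coordinate be nonnegative, and take $x_0=(1,0)$ and $p=(1,0)$. Since $f$ is even in $y$, we have $C(t)=(1+t,0)$. The infimum is $0$, and

$$f(C(t))=O(t^{-j})=O(1/\Omega(t)).$$

To conclude, for entire data the setting of [10] becomes nonvacuous exactly at order $1/2$ and positive type. Among the classes $\mathscr E_\omega$, its projection step always preserves analyticity if and only if $\int_1^\infty\omega(r)r^{-2}dr<\infty$. Under (4.1), the same condition is necessary and sufficient for all its trajectories to have asymptotes. The stability of geometric programmes under reduction is therefore due to their special form, since exponential type alone does not suffice.

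The converse results use the regularity of $\omega$ in Definition 2.1, and we make no claim about asymptotes without (4.1). We have shown that (4.3) is sharp only for integer orders greater than one. Whether $1/\ln t$ is attained by an objective of exponential type remains open.
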